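# Delay-Agnostic Decentralized Proximal Algorithms with Fixed Coefficients and One Proximal Step per Round Need Messages of m − 1 Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feng et al. solve constrained nonsmooth composite problems over a network of $m$ agents with an edge-based algorithm that uses no global parameter, and they name communication latency as a direction for improvement. This paper determines how far that improvement can go for *stationary* methods, which combine vectors with fixed scalar coefficients, evaluate each private proximal operator once per round, and use no time stamps. All problems are assumed to have a KKT point. A method is called *delay-agnostic* if, from arbitrary initial data and under every bounded delay schedule, its stored variables converge and its estimates tend to a solution. We prove that, on every connected network, each agent of a delay-agnostic stationary method must send a message of at least $m-1$ vectors in every round. The bound is attained for a sum of $m$ proximable functions, and $3m-1$ vectors suffice when smooth terms, equality constraints and boxes are added. The algorithm of Feng et al. needs only one vector per message. We show that it converges under arbitrary constant delays with unchanged stepsizes. However, for $m\ge3$ and all admissible stepsizes, a delay alternating between zero and one round on a single edge makes it diverge exponentially on some planar problem with one linear equation per agent.

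## 1. Introduction

In decentralized optimization, agents with private costs and constraints reach a common decision by exchanging messages with their neighbors. Building on the splitting of Latafat et al. [2], Feng et al. [1] gave an algorithm for composite costs with local equality and box constraints. Its messages are short, its initialization is arbitrary, and its constant stepsizes are chosen from local information. The conclusion of [1] proposes an extension that handles latency. Since a bound on the delays is itself a global parameter, it is natural to ask whether an extension can keep all of these features.

Existing results each give something up. Peng et al. [3] and Wu et al. [4] used relaxation parameters that shrink with the delay bound. Combettes and Eckstein [5] computed stepsizes from global inner products. Mishchenko et al. [6] obtained delay-independent stepsizes with a single shared nonsmooth term. The delay-free parameters of [7] allow private nonsmooth terms, but the limit is in general only an approximate solution. Hatanaka et al. [8] treated unknown constant delays in continuous time with the scattering transformation of Anderson and Spong [9].

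Negative results on asynchrony, such as [10,11], concern a given iteration. Lower bounds for whole classes of splittings are known for memory: following Ryu [12], Malitsky and Tam [13] showed that a frugal resolvent splitting for $m$ operators stores at least $m-1$ vectors *in total* (see also [14]). That bound is compatible with messages of one vector. We show that unknown varying delays force *every agent* to transmit $m-1$ vectors. To our knowledge, no lower bound on message size was previously known for delay tolerance.

The results are the following. The class of methods is defined in Section 2.3.

1. In a delay-agnostic stationary method, the links carrying at least $m-1$ vectors form a strongly connected spanning digraph. A stationary method with shorter messages that tolerates delays up to $D$ has a slowdown proportional to $D$ on a problem with two nearly parallel lines, even when no delay occurs (Theorem 3 and Corollary 1).
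2. The number $m-1$ is exact on every connected network for a sum of $m$ proximable functions. For the full problem of [1], the optimal message size lies between $m-1$ and $3m-1$ (Theorem 1 and Corollary 1).
3. The algorithm of [1] tolerates all constant delays (Theorem 2). For $m\ge3$, no admissible stepsizes let it tolerate a variation of one round (Theorem 4).

**Organization:** Section 2 states the problem and the model. Section 3 presents two algorithms, whose convergence is proved in Section 4. Section 5 proves the lower bound, Section 6 gives the divergent example, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Graph Theory and Notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $m\ge2$ agents, and let $\mathcal N_i$ be the set of neighbors of $i$. Each edge $\{i,j\}$ gives two *links*, $(i,j)$ and $(j,i)$. Put $C_{ij}=1$ if $i<j$ and $C_{ij}=-1$ otherwise.

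We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_{\mathcal U}$ for the indicator vector of $\mathcal U\subset\mathcal V$, and $\operatorname{spr}$ for the spectral radius. The indicator function of a convex set $C$ is $\delta_C$, and $h^*$ is the conjugate of $h$.

### 2.2. Decentralized Optimization Problem

The problem of [1] is

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m f_i(x)+g_i(x)+\delta_{\mathcal A_i}(x)+\delta_{\Omega_i}(x),\tag{1}$$

where $\mathcal A_i=\{x:A_ix=b_i\}$ and $\Omega_i$ is a box. Either set may be $\mathbb R^n$, so (1) contains

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m g_i(x).\tag{2}$$

**Assumption 1.** *Each $f_i$ is convex with $\beta_i$-Lipschitz gradient, where $\beta_i>0$. Each $g_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. There is a KKT point, that is, an $x^*$ with $0\in\sum_i(\nabla f_i+\partial g_i+\partial\delta_{\mathcal A_i}+\partial\delta_{\Omega_i})(x^*)$.*

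The fixed point used in the analysis of [1] also presupposes a KKT point. Cocoercivity and Young's inequality give, for all $a,a',b\in\mathbb R^n$,

$$\langle\nabla f_i(a)-\nabla f_i(a'),b\rangle\ge-\tfrac{\beta_i}{4}\|b-(a-a')\|^2.\tag{3}$$

### 2.3. Delays and Stationary Methods

A *schedule* is a bounded family of integers $\tau_e(k)\ge0$ with $\tau_e(k+1)\le\tau_e(k)+1$. In round $k$, the receiver of link $e$ reads the message formed in round $k-\tau_e(k)$. The inequality says that messages are never read out of order.

**Definition 1.** *In a **stationary method**, agent $i$ stores a finite list $s_i^k$ of vectors in $\mathbb R^n$, one of which is its estimate $x_i^k$. The message on a link $e=(i,j)$ consists of $q_e\ge0$ fixed linear combinations of these vectors, and $q_e$ is the **width** of $e$.*

*Agent $i$ computes $s_i^{k+1}$ from $s_i^k$ and the messages it reads by a fixed finite sequence of operations. These are linear combinations, evaluations of $\nabla f_i$, projections onto $\mathcal A_i$ and $\Omega_i$, and exactly one evaluation of $\operatorname{prox}_{\alpha_ig_i}$, with $\alpha_i>0$. All coefficients are real scalars that depend only on $\mathcal G$ and $\beta_1,\dots,\beta_m$.*

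**Definition 2.** *A method **converges** under a schedule if, for every instance satisfying Assumption 1 and every initial history $(s^k)_{k\le0}$, all states converge and each estimate tends to a solution. It is **$D$-tolerant** if it converges under every schedule with delays at most $D$. It is **delay-agnostic** if it is $D$-tolerant for every $D$.*

These are network versions of frugality and unconditional convergence in [12,13]. There is no bound on the local memory or on the size of the coefficients, and no nonexpansiveness is assumed.

## 3. Algorithm Development

The algorithm of [1] uses the data of a neighbor only through one linear combination. It is therefore a stationary method of width one, and with delays it reads as follows.

---
**Algorithm 1** The algorithm of [1] with delayed messages

In round $k$, agent $i$ sends $z_{ij}^k=w_{ij}^k+\omega_{ij}C_{ij}x_i^k$ to each $j\in\mathcal N_i$ and computes

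$$\begin{aligned}
\bar w_{ij}^k&=\tfrac12\big(z_{ij}^k+z_{ji}^{k-\tau_{ji}(k)}\big),\\
\bar u_i^k&=\operatorname{prox}_{\mu_i\delta^*_{\Omega_i}}(u_i^k+\mu_ix_i^k),\qquad
\bar v_i^k=\operatorname{prox}_{\sigma_i\delta^*_{\mathcal A_i}}(v_i^k+\sigma_ix_i^k),\\
x_i^{k+1}&=\operatorname{prox}_{\gamma_ig_i}\Big(x_i^k-\gamma_i\big(\nabla f_i(x_i^k)+\bar u_i^k+\bar v_i^k+\textstyle\sum_{j\in\mathcal N_i}C_{ij}\bar w_{ij}^k\big)\Big),\\
w_{ij}^{k+1}&=\bar w_{ij}^k+\omega_{ij}C_{ij}(x_i^{k+1}-x_i^k),\\
u_i^{k+1}&=\bar u_i^k+\mu_i(x_i^{k+1}-x_i^k),\qquad v_i^{k+1}=\bar v_i^k+\sigma_i(x_i^{k+1}-x_i^k).
\end{aligned}$$

---

**Assumption 2** (stepsize condition of [1]). *All stepsizes are positive, $\omega_{ij}=\omega_{ji}$, and $\gamma_i^{-1}>\beta_i/2+\mu_i+\sigma_i+\sum_{j\in\mathcal N_i}\omega_{ij}$.*

The second algorithm circulates the whole state of a splitting as a token. Its synchronous core is a ring splitting of the type developed in [13,15,16]. We arrange the updates in place, so that no additional vector travels with the token.

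Fix a depth-first tour of a spanning tree that starts and ends at agent 1. It has $2(m-1)$ hops and uses no link twice. Number the agents in the order of their first visits, and choose the following data.

- For Problem (2), let $N=m$, $h_l=g_l$, $c_l=1$ and $d_l=0$.
- For Problem (1), let $N=3m$ and $(h_{3i-2},h_{3i-1},h_{3i})=(\delta_{\Omega_i},\delta_{\mathcal A_i},g_i)$. Put $c_{3i-1}=\beta_i$ and $d_{3i}=\nabla f_i(\xi_{3i-1})$, with $\xi_l$ defined in (4). All other $c_l$ equal 1 and all other $d_l$ equal 0.

There are registers $R_1,\dots,R_N\in\mathbb R^n$. Registers and weights are indexed modulo $N$. With $\rho_l=(c_{l-1}+c_l)/2$, *step $l$* is

$$\xi_l=\operatorname{prox}_{h_l/\rho_l}\Big(\frac{R_{l-1}-R_l-d_l}{\rho_l}\Big),\qquad R_{l-1}\leftarrow R_{l-1}-c_{l-1}\xi_l,\qquad R_l\leftarrow R_l+c_l\xi_l.\tag{4}$$

For Problem (2), the map $\mathcal T_i$ is step $i$. For Problem (1), it performs steps $3i-2,3i-1,3i$ and then halves the total change made to $R_{3i-1}$.

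These maps commute with adding one vector to all registers. A *token* is a list of registers modulo such shifts, and it is stored as the $N-1$ vectors $R_l-R_N$.

---
**Algorithm 2** The token algorithm

Each hop has a buffer at its sender, whose content is the message on that link. Agent 1 also stores a token $U^k$. In every round, all of the following are done in parallel.

1. Agent 1 writes $\mathcal T_1U^k$ into the buffer of the first hop.
2. The sender $i$ of each later hop reads the token on the preceding hop. It applies $\mathcal T_i$ if this is the tour's first visit to $i$, and writes the result into the buffer.
3. Agent 1 sets $U^{k+1}$ to the average of $U^k$ and the token read on the last hop.

The estimate of agent $i$ is the latest output of the proximal operator of $g_i$.

---

## 4. Convergence Analysis

Let $\mathcal T=\mathcal T_m\circ\cdots\circ\mathcal T_1$. It adds $\hat c_l(\xi_l-\xi_{l+1})$ to $R_l$, where $\xi_{N+1}=\xi_1$. Here $\hat c_l=c_l/2$ for the halved registers and $\hat c_l=c_l$ for the others.

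**Lemma 1.** *Under Assumption 1, $\mathcal T$ is nonexpansive for a Euclidean norm on tokens and has a fixed point. At any fixed point, all $\xi_l$ equal one solution.*

**Proof.** By (4), with the register values at the start of step $l$,
$$y_l:=R_{l-1}-R_l-d_l-\rho_l\xi_l\in\partial h_l(\xi_l).$$
Let tildes denote differences between two runs. Step $l$ changes $\sum_j\|\tilde R_j\|^2/c_j$ by $-2\langle\tilde y_l+\tilde d_l,\tilde\xi_l\rangle$. This is nonpositive for a step without a gradient. For the gradient step of agent $i$, it is at most $\frac{\beta_i}2\|\Delta\|^2$ by (3), where $\Delta=\tilde\xi_{3i-1}-\tilde\xi_{3i}$.

With $c=\beta_i$, the identity
$$\tfrac2c\big(\|\tilde R+\tfrac c2\Delta\|^2-\|\tilde R\|^2\big)=\tfrac1c\big(\|\tilde R+c\Delta\|^2-\|\tilde R\|^2\big)-\tfrac c2\|\Delta\|^2$$
shows that halving the change of $R_{3i-1}$ cancels this increase. Thus $\mathcal T$ is nonexpansive for $\sum_l\|R_l\|^2/\hat c_l$, and hence for the quotient norm on tokens.

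At a fixed token, $\hat c_l(\xi_l-\xi_{l+1})$ does not depend on $l$. Dividing by $\hat c_l$ and summing shows that it is zero, so all $\xi_l$ equal some $x$. In terms of the initial registers, put $\psi_l=R_l+c_lx/2$ for $1\le l<N$ and $\psi_0=\psi_N=R_N-c_Nx/2$. Then (4) gives $y_l+d_l=\psi_{l-1}-\psi_l$. These vectors sum to zero, so $x$ is a KKT point.

Conversely, given a KKT point and its subgradients, solve the same equations for the $\psi_l$. By induction on $l$, the corresponding registers yield $\xi_l=x$ for all $l$. They therefore form a fixed point. □

**Lemma 2.** *Let $\mathcal T$ be a nonexpansive map of a Euclidean space that has a fixed point. If $U^{k+1}=\frac12(U^k+\mathcal TU^{k-\ell_k})$ with $0\le\ell_k\le\ell$ for all large $k$, then $U^k$ converges to a fixed point.*

**Proof.** For a fixed point $U^*$, put $e_k=\|U^k-U^*\|$ and $r_k=\max_{k-\ell\le j\le k}e_j$. Since $e_{k+1}\le(e_k+r_k)/2$, the sequence $r_k$ is nonincreasing and $r_k-e_{k+j}\ge2^{-j}(r_k-e_k)$. Therefore $r_k-r_{k+\ell}\ge2^{-\ell}(r_k-e_k)$, so $e_k$ and $r_k$ have the same limit.

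The parallelogram law gives $\|U^{k+1}-U^k\|^2\le r_k^2-e_{k+1}^2\to0$. Hence $U^k-\mathcal TU^k\to0$, and every cluster point is fixed. Taking a cluster point as $U^*$ gives $e_k\to0$. □

**Theorem 1.** *Algorithm 2 is a delay-agnostic stationary method. Its links have width at most $m-1$ for Problem (2) and at most $3m-1$ for Problem (1).*

**Proof.** Each agent applies $\mathcal T_i$ once per round, and each link carries at most one token. Suppose that the delays are at most $D$. After finitely many rounds, the token read on the last hop is $\mathcal TU^{k-\ell_k}$ with $\ell_k\le2(m-1)(D+1)$. Lemmas 1 and 2 apply, and the buffers and estimates converge by continuity. □

For constant delays, width one is enough. The reason is that $z_{ij}$ is a scattering variable in the sense of [8,9], so the messages in transit can be counted as stored energy. Below, an *equilibrium* is a state whose constant history reproduces itself. This notion does not depend on the delays.

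**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 converges under every constant schedule. This remains true if each $\delta_{\mathcal A_i}$ is replaced by a proper closed convex function.*

**Proof.** The equilibria are the states that satisfy $x_i=x^*$, $w_{ij}=w_{ji}$, $u_i\in\partial\delta_{\Omega_i}(x^*)$, $v_i\in\partial\delta_{\mathcal A_i}(x^*)$ and
$$0\in\nabla f_i(x^*)+\partial g_i(x^*)+u_i+v_i+\textstyle\sum_jC_{ij}w_{ij}.$$
Any such $x^*$ is a KKT point. An equilibrium exists by Assumption 1 and connectivity. Fix one, and let tildes denote deviations from it.

Consider agent $i$ in round $k$, and put $\Delta_i=x_i^{k+1}-x_i^k$. Each of its dual variables $\lambda\in\{u_i,v_i,w_{ij}\}$ obeys $\lambda^+=\bar\lambda+\rho C\Delta_i$, where $\rho$ is its stepsize and $C=\pm1$. Define
$$X_\lambda=\langle\bar\lambda-\lambda^*,\ \rho^{-1}(\lambda-\bar\lambda)+C\tilde x_i^k\rangle.$$
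Expanding the square gives
$$\frac{\|\tilde\lambda^+\|^2-\|\tilde\lambda\|^2}{\rho}=-\frac{\|\lambda-\bar\lambda\|^2}{\rho}-2X_\lambda+2\langle\bar\lambda-\lambda^*,C\tilde x_i^{k+1}\rangle+\rho\|\Delta_i\|^2.\tag{5}$$
Monotonicity of $\partial g_i$ and (3) give
$$\frac{\|\tilde x_i^{k+1}\|^2-\|\tilde x_i^k\|^2}{\gamma_i}\le-\Big(\frac1{\gamma_i}-\frac{\beta_i}2\Big)\|\Delta_i\|^2-2\sum_\lambda\langle\bar\lambda-\lambda^*,C\tilde x_i^{k+1}\rangle.\tag{6}$$
Monotonicity of the conjugate subdifferentials gives $X_{u_i},X_{v_i}\ge0$. For the edge variables,
$$X_{w_{ij}}=\frac{\|\tilde z_{ij}^k\|^2-\|\tilde z_{ji}^{k-\tau_{ji}}\|^2}{4\omega_{ij}}.$$

Now put
$$V^k=\sum_i\Big(\frac{\|\tilde x_i^k\|^2}{\gamma_i}+\sum_\lambda\frac{\|\tilde\lambda^k\|^2}{\rho}\Big)+\sum_{\text{links }(i,j)}\frac1{2\omega_{ij}}\sum_{l=k-\tau_{ij}}^{k-1}\|\tilde z_{ij}^l\|^2.$$
In one round, the last sum changes by exactly $2\sum_{(i,j)}X_{w_{ij}}$. By (5), (6) and Assumption 2, there is $c>0$ with
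$$V^{k+1}\le V^k-c\sum_i\Big(\|\Delta_i\|^2+\sum_\lambda\|\lambda-\bar\lambda\|^2\Big).$$
The states are therefore bounded and their successive differences vanish, so every cluster point is an equilibrium. When $V^k$ is measured from such a point, it is nonincreasing and has a subsequence tending to zero. Hence the states converge. No special property of $\delta_{\mathcal A_i}$ was used. □

## 5. Lower Bound Analysis

The proof follows the slow motion of a method on nearly parallel hyperplanes. This motion is a harmonic oscillation. If a change of delay alters the shape of its orbits, alternating the delay causes parametric resonance [17]. A narrow link cannot alter the frequency without altering the shape. Yet the frequency must tend to zero as the delays across a cut grow.

Fix a stationary method and a bound $D$, and consider Problem (2). Let $p_i^k$ be the argument of the proximal operator and $\xi_i^k$ its value. Put $y_i^k=(p_i^k-\xi_i^k)/\alpha_i\in\partial g_i(\xi_i^k)$. All other operations are now linear, so
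$$s^{k+1}=Hs^k+\sum_eH_eB_es^{k-\tau_e(k)}+G_0y^k,\qquad p^k=Ks^k+\sum_eK_eB_es^{k-\tau_e(k)}.\tag{7}$$
Here $B_e$ has $q_e$ rows, and all matrices act identically on each of the $n$ coordinates.

Stack the history as $S^k=(s^k,\dots,s^{k-D})$ and put $\Lambda=\operatorname{diag}(\alpha_i)$. In a round with delay vector $\tau$, (7) becomes
$$p^k=K_\tau S^k=\xi^k+\Lambda y^k,\qquad S^{k+1}=F_\tau S^k+Gy^k=P_\tau S^k-G\Lambda^{-1}\xi^k,\tag{8}$$
where $P_\tau=F_\tau+G\Lambda^{-1}K_\tau$.

Call $\tau$ *good* if the method converges for Problem (2) under the constant schedule $\tau$. For $n=1$, the instances $g_i=0$ and $g_i=\delta_{\{0\}}$ have transition matrices $F_\tau$ and $P_\tau$. For good $\tau$, their powers thus converge to projections $\Pi_\tau^F$ and $\Pi_\tau^P$.

The ranges $E_F$ and $E_P$ of these projections consist of the constant histories at equilibria, so they do not depend on $\tau$. The restriction $K_*$ of $K_\tau$ to constant histories does not depend on $\tau$ either.

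**Lemma 3.** *Suppose that some $\tau$ is good. At any equilibrium of an instance of (2) with $n=1$, all $\xi_i$ and all estimates coincide, and $\sum_iy_i=0$.*

**Proof.** For any $t_1,\dots,t_m>0$, the same state is an equilibrium for $g_i(x)=y_ix+\frac{t_i}2(x-\xi_i)^2$, because every proximal evaluation returns the same value. Each estimate $x_j$ must solve this instance. Thus $\sum_iy_i+\sum_it_i(x_j-\xi_i)=0$ for all positive $t_i$, which proves the claim. □

**Lemma 4.** *Let $\tau$ be good.*

*(i) There is a number $a_\tau\ne0$ with $-K_*\Pi_\tau^FG=a_\tau\mathbf 1\mathbf 1^\top$.*

*(ii) The matrix $W_\tau=\Lambda^{-1}K_*\Pi_\tau^PG\Lambda^{-1}$ has kernel $\mathbb R\mathbf 1$ and range $\mathbf 1^\perp$.*

*(iii) If $\tau'$ is good and differs from $\tau$ only on the link $e$, then $\operatorname{rank}(W_{\tau'}-W_\tau)\le q_e$.*

**Proof.** For real $\zeta>1$, let $Z_\tau(\zeta)=\Lambda-K_\tau(\zeta I-F_\tau)^{-1}G$. By the Woodbury identity, its inverse is
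$$Y_\tau(\zeta)=\Lambda^{-1}+\Lambda^{-1}K_\tau(\zeta I-P_\tau)^{-1}G\Lambda^{-1}.$$
As $\zeta\downarrow1$,
$$(\zeta-1)Z_\tau\to Z_{-1}:=-K_*\Pi^F_\tau G,\qquad(\zeta-1)Y_\tau\to W_\tau.$$

Run the method from the zero history on $g_i(x)=\frac12x^2+c_ix$, so that $y^k=\xi^k+c$. By (8), the transform $\hat y=\sum_{k\ge0}y^k\zeta^{-k}$ satisfies $(I+Z_\tau)\hat y=\frac{\zeta}{\zeta-1}c$. Since $c\in\mathbb R^m$ is arbitrary, $\Phi=(I+Z_\tau)^{-1}$ exists for $\zeta>1$.

By Lemma 3, $y^k\to(I-J)c$, where $J=\mathbf 1\mathbf 1^\top/m$. Abel's theorem then shows that the rational function $\Phi$ is regular at 1, with $\Phi(1)=I-J$.

(i) Multiply $\Phi(I+Z_\tau)=(I+Z_\tau)\Phi=I$ by $\zeta-1$ and pass to the limit. This gives $(I-J)Z_{-1}=Z_{-1}(I-J)=0$, so $Z_{-1}=a_\tau\mathbf 1\mathbf 1^\top$. The limit of $(I+Z_\tau)\Phi\mathbf 1=\mathbf 1$ is $Z_{-1}\Phi'(1)\mathbf 1=\mathbf 1$, so $a_\tau\neq0$.

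(ii) We have $(I+Y_\tau)(I-\Phi)=I$. The same two limits give $W_\tau J=0$ and $-W_\tau\Phi'(1)c=c$ for every $c\perp\mathbf 1$. Counting dimensions proves the claim.

(iii) By (7), for $\eta\in\mathbb R^m$,
$$Z_\tau\eta=\Lambda\eta-\Big(K+\sum_{e'}\zeta^{-\tau_{e'}}K_{e'}B_{e'}\Big)s,\quad\text{where}\quad\Big(\zeta I-H-\sum_{e'}\zeta^{-\tau_{e'}}H_{e'}B_{e'}\Big)s=G_0\eta.$$
The solution $s$ is unique because $\zeta$ is not an eigenvalue of $F_\tau$. The vectors $\eta$ with $B_es=0$ form a subspace of codimension at most $q_e$, on which $Z_{\tau'}=Z_\tau$. Hence $Y_{\tau'}-Y_\tau=Y_{\tau'}(Z_\tau-Z_{\tau'})Y_\tau$ has rank at most $q_e$. Multiply by $\zeta-1$ and pass to the limit. □

The formula in (iii) also shows that $a_\tau$ and $W_\tau$ do not depend on the history length $D$. The next lemma is a standard fact of perturbation theory [18].

**Lemma 5.** *Let $T(\epsilon)=T+\epsilon T'+O(\epsilon^2)$ be complex matrices with $T^k\to\Pi$, and put $L=\Pi T'\Pi$. As $\epsilon\downarrow0$, we have $T(\epsilon)^{\lfloor t/\epsilon\rfloor}\to e^{tL}\Pi$ for each $t>0$. Moreover, $(T(\epsilon)^k-e^{k\epsilon L})\Pi\to0$ uniformly for bounded $k\epsilon$.*

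**Proof.** Let $\Pi(\epsilon)=\Pi+O(\epsilon)$ be the Riesz projection of $T(\epsilon)$ for a small circle around 1. Cauchy's formula gives $\|T(\epsilon)^k(I-\Pi(\epsilon))\|\le C\varrho^k$, with $\varrho<1$, uniformly for small $\epsilon$. Since $(T-I)\Pi=\Pi(T-I)=0$,
$$\Pi(\epsilon)(T(\epsilon)-I)\Pi(\epsilon)=\epsilon L+O(\epsilon^2).$$
Thus $T(\epsilon)^k\Pi(\epsilon)=(I+\epsilon L+O(\epsilon^2))^k\Pi(\epsilon)$. Both claims follow, using $(I-\Pi(\epsilon))\Pi=O(\epsilon)$ for the second. □

Let $d\in\{1,2\}$, and let $\Theta\in\mathbb R^{m\times d}$ have rows $\theta_i^\top$ and columns that are linearly independent modulo $\mathbf 1$. In the *tilted instance*, $n=d+1$ and $g_i$ is the indicator function of the hyperplane
$$\{(x',x'')\in\mathbb R^d\times\mathbb R:\ x''=\epsilon\,\theta_i^\top x'\}.$$
The origin is a KKT point, and a round is a linear map $T_\tau(\epsilon)$.

At $\epsilon=0$, this map acts as $F_\tau$ on the first $d$ coordinates and as $P_\tau$ on the last. Its fixed space is $E=E_F^d\times E_P$. For good $\tau$, let $L_\tau$ be the matrix given by Lemma 5, and put
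$$M_\tau=\begin{pmatrix}0&a_\tau I_d\\-\Theta^\top W_\tau\Theta&0\end{pmatrix}.$$

**Lemma 6.** *There is a linear surjection $\Psi:E\to\mathbb R^{2d}$ such that $\Psi L_\tau=M_\tau\Psi$ on $E$ for every good $\tau$. Consequently, for good $\tau,\tau'$ and $t,t'>0$,*
$$\lim_{\epsilon\downarrow0}\operatorname{spr}\Big(T_{\tau'}(\epsilon)^{\lfloor t'/\epsilon\rfloor}\,T_\tau(\epsilon)^{\lfloor t/\epsilon\rfloor}\Big)\ge\operatorname{spr}\big(e^{t'M_{\tau'}}e^{tM_\tau}\big).\tag{9}$$

**Proof.** Let $(S',S'')\in E$. By Lemma 3, $K_*S'=\mathbf 1\chi^\top$ for some $\chi\in\mathbb R^d$, and $\eta=\Lambda^{-1}K_*S''$ lies in $\mathbf 1^\perp$. Set $\Psi(S',S'')=(\chi,\Theta^\top\eta)$. By Lemma 4, every pair $(\chi,\eta)\in\mathbb R^d\times\mathbf 1^\perp$ occurs. The condition on $\Theta$ then makes $\Psi$ surjective.

In the tilted instance, $\xi_i''=\epsilon\theta_i^\top\xi_i'$ and $y_i'=-\epsilon\theta_iy_i''$. At the history $(S',S'')$, this gives
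$$y'=-\epsilon\operatorname{diag}(\eta)\Theta+O(\epsilon^2),\qquad\xi''=\epsilon\Theta\chi+O(\epsilon^2).$$
Using the first form of (8) for $S'$ and the second for $S''$, we obtain
$$L_\tau(S',S'')=\big(-\Pi^F_\tau G\operatorname{diag}(\eta)\Theta,\ -\Pi_\tau^PG\Lambda^{-1}\Theta\chi\big).$$
By Lemma 4, its image under $\Psi$ is $(a_\tau\Theta^\top\eta,\,-\Theta^\top W_\tau\Theta\chi)$, as claimed.

By Lemma 5, the product in (9) converges to a matrix that acts on $E$ as $e^{t'L_{\tau'}}e^{tL_\tau}$. Its quotient by $\ker\Psi$ is $e^{t'M_{\tau'}}e^{tM_\tau}$. Continuity of the spectral radius gives (9). □

**Lemma 7.** *If $\tau$ is good, then $a_\tau W_\tau$ is symmetric and positive definite on $\mathbf 1^\perp$.*

**Proof.** We have $\operatorname{spr}T_\tau(\epsilon)\le1$. By (9) with $\tau'=\tau$, no eigenvalue of $M_\tau$ has positive real part. These eigenvalues are $\pm\sqrt{-\nu}$, where $\nu$ ranges over the eigenvalues of $a_\tau\Theta^\top W_\tau\Theta$. Hence every such $\nu$ is real and nonnegative. The case $d=1$ gives $a_\tau\theta^\top W_\tau\theta\ge0$ for all $\theta$.

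Suppose that $W_\tau$ is not symmetric. Choose $\Theta$ with two columns such that $\Theta^\top W_\tau\Theta$ is not symmetric. The columns are independent modulo $\mathbf 1$, because $W_\tau\mathbf 1=W_\tau^\top\mathbf 1=0$. Multiply $\Theta$ on the right by a suitable orthogonal matrix, and scale its second column by $t>0$. This gives
$$a_\tau\Theta^\top W_\tau\Theta=\begin{pmatrix}\nu_1&tc\\-tc&t^2\nu_2\end{pmatrix},\qquad\nu_1\ge\nu_2\ge0,\quad c\ne0.$$
The discriminant is $(\nu_1-t^2\nu_2)^2-4t^2c^2$. It is negative for $t^2=\nu_1/\nu_2$ if $\nu_2>0$, and for large $t$ if $\nu_2=0$. This is a contradiction. Definiteness follows from Lemma 4(ii). □

**Lemma 8** (resonance). *Let $\tau,\tau'$ be good and differ by at most one on each link.*

*(i) If $W_\tau/a_\tau\ne W_{\tau'}/a_{\tau'}$, there are a tilted instance in $\mathbb R^2$ and a periodic schedule whose period matrix has spectral radius greater than one. Each period consists of a block of rounds with delays $\tau$ followed by a block with delays $\tau'$.*

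*(ii) If $W_\tau/a_\tau=W_{\tau'}/a_{\tau'}$, and $\tau,\tau'$ differ only on one link of width at most $m-2$, then $a_\tau=a_{\tau'}$ and $W_\tau=W_{\tau'}$.*

**Proof.** (i) Write $b_\tau=\theta^\top W_\tau\theta$. By Lemma 7, there is a nonconstant $\theta$ for which $b_\tau/a_\tau$ and $b_{\tau'}/a_{\tau'}$ are distinct positive numbers. Take $\Theta=\theta$.

With $\kappa=\sqrt{a_\tau b_\tau}$, we have $M_\tau^2=-\kappa^2I$. Hence $e^{tM_\tau}=M_\tau/\kappa$ at $t=\pi/(2\kappa)$. Define $\kappa'$ and $t'$ in the same way for $\tau'$. Then
$$e^{t'M_{\tau'}}e^{tM_\tau}=-\frac1{\kappa\kappa'}\begin{pmatrix}a_{\tau'}b_\tau&0\\0&a_\tau b_{\tau'}\end{pmatrix}.$$
The moduli of the diagonal entries are $\sqrt{(b_\tau/a_\tau)/(b_{\tau'}/a_{\tau'})}$ and its reciprocal. One of them exceeds one. Apply (9) and fix a small $\epsilon>0$.

(ii) The matrix $W_{\tau'}-W_\tau=(a_{\tau'}/a_\tau-1)W_\tau$ has rank $m-1$ unless $a_{\tau'}=a_\tau$. By Lemma 4(iii), its rank is at most $m-2$. □

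The next proof uses Vesentini's theorem: if $T$ is a holomorphic matrix function, then $\log\operatorname{spr}T$ is subharmonic [19].

**Lemma 9** (speed limit). *Let $\emptyset\ne\mathcal U\subsetneq\mathcal V$. Let $\tau$ equal $D$ on the links leaving $\mathcal U$ and zero elsewhere. If $\tau$ is good, then*
$$\kappa:=\big(a_\tau\mathbf 1_{\mathcal U}^\top W_\tau\mathbf 1_{\mathcal U}\big)^{1/2}\le\frac2{D+1}.$$

**Proof.** In $\mathbb R^2$, give the agents of $\mathcal U$ the indicator function of the line through the origin at angle $\phi$. Give the other agents that of the horizontal axis. The transition matrix $\widehat T(\phi)$ is a trigonometric polynomial, so it is defined for complex $\phi$. For real $\phi$, its spectral radius is at most one.

Let $O(\phi)$ be the rotation matrix and let $h=\operatorname{Im}\phi\ge0$, so that $\|O(\pm\phi)\|=e^h$. For $i\in\mathcal U$, substitute $s_i=e^hO(\phi)\check s_i$, and leave the other states unchanged. Scalar coefficients commute with this substitution. The recursion therefore becomes the one for $\phi=0$, except that:

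- messages leaving $\mathcal U$ are multiplied by $e^hO(\phi)$, which has norm $e^{2h}$;
- messages entering $\mathcal U$ are multiplied by $e^{-h}O(-\phi)$, which has norm one.

Every eigenvalue $\lambda$ thus satisfies $|\lambda|^{D+1}\le C|\lambda|^D+Ce^{2h}$, with $C$ independent of $\phi$. Hence $\operatorname{spr}\widehat T(\phi)\le C'e^{2h/(D+1)}$.

Put $u=e^{\mathrm i\phi}$. The function
$$\log\operatorname{spr}\widehat T+\tfrac2{D+1}\log|u|$$
is subharmonic for $u\ne0$ and bounded above near $0$, so its singularity there is removable. It is nonpositive on $|u|=1$. The maximum principle gives
$$\operatorname{spr}\widehat T(\mathrm ih)\le e^{2h/(D+1)}\qquad(h>0).\tag{10}$$

Near $\phi=0$, this is the tilted instance with $\Theta=\mathbf 1_{\mathcal U}$ and $\epsilon=\tan\phi$. By Lemma 5, as $h\downarrow0$, the matrix $\widehat T(\mathrm ih)^{\lfloor1/h\rfloor}$ converges to one that acts on the complexification of $E$ as $e^{\mathrm iL_\tau}$. Since $M_\tau$ has eigenvalues $\pm\mathrm i\kappa$, Lemma 6 shows that the limit has the eigenvalue $e^\kappa$. By (10), $e^\kappa\le e^{2/(D+1)}$. □

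These lemmas combine into the main result, in which the subscript $0$ refers to zero delays.

**Theorem 3.** *Let a stationary method be $D$-tolerant for Problem (2). Suppose that $\emptyset\ne\mathcal U\subsetneq\mathcal V$ and that every link leaving $\mathcal U$ has width at most $m-2$.*

*(i) The number $\kappa_0=(a_0\mathbf 1_{\mathcal U}^\top W_0\mathbf 1_{\mathcal U})^{1/2}$, which depends only on $\mathcal U$ and the coefficients of the method, satisfies*
$$0<\kappa_0\le\frac2{D+1}.$$
*In particular, the method is not delay-agnostic.*

*(ii) Run the method without delays on the tilted instance with $\Theta=\mathbf 1_{\mathcal U}$, whose only solution is $0$. There is an initial state, independent of $\epsilon$ and with all estimates of norm one, such that for all small $\epsilon>0$,*
$$\|x_i^k\|>\tfrac12\qquad\text{for all }i\text{ and all }k\le\frac{D+1}{2\epsilon}.$$

**Proof.** (i) Every delay vector with entries at most $D$ is good. Starting from zero, raise the delays on the links leaving $\mathcal U$ to $D$, by one unit on one link at a time. The situation of Lemma 8(i) cannot occur, because it would give an unbounded trajectory under a schedule with delays at most $D$. By Lemma 8(ii), no step changes $(a_\tau,W_\tau)$. Lemma 9 now gives the upper bound, and Lemma 7 gives $\kappa_0>0$. The two inequalities cannot hold for all $D$.

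(ii) Start at a point of $E$ whose image under $\Psi$ is $(1,0)$. By Lemma 3, every estimate on $E$ equals $(\chi,0)$. Lemmas 5 and 6 give $x_i^k=(\cos(\kappa_0k\epsilon),0)+o(1)$, uniformly over the stated range of $k$. In that range $\kappa_0k\epsilon\le1$, and $\cos1>\frac12$. □

**Corollary 1.** *In every delay-agnostic stationary method for Problem (1) or (2), the links of width at least $m-1$ form a strongly connected spanning digraph. On every connected graph, the least possible maximum width is exactly $m-1$ for Problem (2), and it lies in $[m-1,3m-1]$ for Problem (1). In both cases, the least total number of vectors sent per round is $\Theta(m^2)$.*

**Proof.** A method for (1) restricts to a method for (2). By Theorem 3(i), a link of width at least $m-1$ leaves every nonempty proper subset of $\mathcal V$. Applying this to single agents gives at least $m(m-1)$ vectors per round. Theorem 1 gives the upper bounds, using $2(m-1)$ links. □

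**Remark 1.** The lower bound uses only $n\le3$, and only schedules in which at most one link varies, between two consecutive delays. It also holds if an agent skips its update whenever it reads a repeated message. In that case, one factor of the period matrix in Lemma 8 is replaced by a matrix whose limit is the identity on $E$, and (9) is unchanged.

## 6. A Divergent Example

For $m\ge3$, Theorem 3 shows that some bounded schedule defeats Algorithm 1. A conservation law shows that delays of one round already suffice.

**Theorem 4.** *Let $m\ge3$. Fix any stepsizes satisfying Assumption 2 and any edge of $\mathcal G$. There are*

- *an instance of (1) with $n=2$, $f_i=g_i=0$, $\Omega_i=\mathbb R^2$, one homogeneous linear equation per agent and the unique solution $0$, and*
- *a periodic schedule with delays in $\{0,1\}$ on the chosen edge and no delay elsewhere,*

*such that Algorithm 1 satisfies $\limsup_k\|x^k\|^{1/k}>1$ for almost every initial state.*

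**Proof.** Set $f_i=g_i=0$ and $\Omega_i=\mathbb R^n$, and replace $\delta_{\mathcal A_i}$ by a general function $h_i$. By Moreau's identity, Algorithm 1 is then a stationary method of width one for $\min\sum_ih_i$, with
$$\alpha_i=1/\sigma_i,\qquad p_i=x_i+v_i/\sigma_i,\qquad y_i=\bar v_i.$$
By Theorem 2, every constant delay vector is good.

For $n=1$ and constant delays, define
$$Q^k=\sum_i\frac{x_i^k}{\gamma_i}+\frac12\sum_{\text{links }(i,j)}C_{ij}\sum_{l=k-\tau_{ij}}^{k-1}z_{ij}^l.$$
Summing the primal updates gives $Q^{k+1}=Q^k-\sum_iy_i^k$.

Start (8) from the zero history, with $y^0=(1,0,\dots,0)^\top$ and $y^k=0$ afterwards. Then $Q^k=-1$ for $k\ge1$. By Lemmas 3 and 4(i), the limit has $x_i=-a_\tau$ for all $i$. Being an equilibrium, it also has $w_{ij}=w_{ji}$. If $\tau_{ij}=\tau_{ji}$ on every edge, evaluating $Q$ at the limit gives
$$\frac1{a_\tau}=\sum_i\frac1{\gamma_i}+\sum_{\{i,j\}\in\mathcal E}\omega_{ij}\tau_{ij}.\tag{11}$$

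Let $\tau'$ delay one link of the chosen edge by one round, and let $\tau''$ delay both of its links by one round. Suppose that $W/a$ were the same for $0$, $\tau'$ and $\tau''$. Since $1\le m-2$, two applications of Lemma 8(ii) would give $a_0=a_{\tau''}$, contrary to (11). So Lemma 8(i) applies to $(0,\tau')$ or to $(0,\tau'')$. Its instance consists of lines through the origin that are not all equal, and we take these lines as the sets $\mathcal A_i$.

The schedule begins without delay, so the period matrix depends on the history only through $s^0$. It has a left eigenvector whose eigenvalue has modulus greater than one. Hence the state grows exponentially for every $s^0$ outside a proper subspace.

Finally, $\bar u_i^k=0$ and $\|\bar v_i^k\|\le\|v_i^k+\sigma_ix_i^k\|$, while
$$z_{ij}^{k+1}=\tfrac12\big(z_{ij}^k+z_{ji}^{k-\tau_{ji}(k)}\big)+\omega_{ij}C_{ij}(2x_i^{k+1}-x_i^k).$$
By induction, $\|s^k\|\le C\big(1+\sum_{l\le k}\|x^l\|\big)$. Exponential growth of the state therefore forces $\limsup_k\|x^k\|^{1/k}>1$. □

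**Remark 2.** By continuity of the spectral radius, the divergence persists for $f_i(x)=\eta\|x\|^2$ with $\eta>0$ small. It therefore also occurs on strongly convex quadratic programs.

## 7. Conclusions

For a sum of $m$ proximable functions, stationary methods need one vector per message under unknown constant delays, and exactly $m-1$ under unknown bounded varying delays. The algorithm of [1] already handles constant delays, but for $m\ge3$ it fails under a variation of one round. Constant momentum, extra local memory and retuned constant stepsizes cannot make it delay-agnostic while its messages stay shorter than $m-1$ vectors.

A delay-agnostic extension with short messages must therefore leave the model of Section 2.3. The lower bound does not cover time stamps and synchronizers [20], data-dependent or vanishing stepsizes, several proximal evaluations per round, prescribed initialization, or unbounded running sums. The exact width for Problem (1), between $m-1$ and $3m-1$, remains open.

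## References

1. Feng, L.; Ran, L.; Meng, G.; Tang, J.; Ding, W.; Li, H. Decentralized primal-dual proximal operator algorithm for constrained nonsmooth composite optimization problems over networks. *Entropy* **2022**, *24*, 1278.
2. Latafat, P.; Freris, N.M.; Patrinos, P. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. *IEEE Trans. Autom. Control* **2019**, *64*, 4050–4065.
3. Peng, Z.; Xu, Y.; Yan, M.; Yin, W. ARock: An algorithmic framework for asynchronous parallel coordinate updates. *SIAM J. Sci. Comput.* **2016**, *38*, A2851–A2879.
4. Wu, T.; Yuan, K.; Ling, Q.; Yin, W.; Sayed, A.H. Decentralized consensus optimization with asynchrony and delays. arXiv:1612.00150.
5. Combettes, P.L.; Eckstein, J. Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. *Math. Program.* **2018**, *168*, 645–672.
6. Mishchenko, K.; Iutzeler, F.;ains Malick, J. A distributed flexible delay-tolerant proximal gradient algorithm. *SIAM J. Optim.* **2020**, *30*, 933–959.
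7. Wu, X.; Liu, C.; Magnússon, S.; Johansson, M. Asynchronous distributed optimization with delay-free parameters. arXiv preprint, 2023.
8. Hatanaka, T.; Chopra, N.; Ishizaki, T.; Li, N. Passivity-based distributed optimization with communication delays using PI consensus algorithm. *IEEE Trans. Autom. Control* **2018**, *63*, 4421–4428.
9. Anderson, R.J.; Spong, M.W. Bilateral control of teleoperators with time delay. *IEEE Trans. Autom. Control* **1989**, *34*, 494–501.
10. Chazan, D.; Miranker, W. Chaotic relaxation. *Linear Algebra Appl.* **1969**, *2*, 199–222.
11. Hale, M.T.; Nedić, A.; Egerstedt, M. Asynchronous multi-agent primal-dual optimization. arXiv:1606.01993.
12. Ryu, E.K. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.* **2020**, *182*, 233–273.
13. Malitsky, Y.; Tam, M.K. Resolvent splitting for sums of monotone operators with minimal lifting. *Math. Program.* **2023**, *201*, 231–262.
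14. Morin, M.; Banert, S.; Giselsson, P. Frugal splitting operators: Representation, minimal lifting, and convergence. arXiv:2206.11177.
15. Tam, M.K. Frugal and decentralised resolvent splittings defined by nonexpansive operators. arXiv:2211.04594.
16. Aragón-Artacho, F.J.; Malitsky, Y.; Tam, M.K.; Torregrosa-Belén, D. Distributed forward-backward methods for ring networks. *Comput. Optim. Appl.* **2023**, *86*, 845–870.
17. Arnold, V.I. *Mathematical Methods of Classical Mechanics*, 2nd ed.; Springer: New York, NY, USA, 1989.
18. Kato, T. *Perturbation Theory for Linear Operators*; Springer: Berlin, Germany, 1966.
19. Ransford, T. *Potential Theory in the Complex Plane*; Cambridge University Press: Cambridge, UK, 1995.
20. Awerbuch, B. Complexity of network synchronization. *J. ACM* **1985**, *32*, 804–823.
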